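\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reg}{{\mathrm{reg}}}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Regret Exponents for Bayesian Decision Problems\\ with Hidden Markov and Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Lee determined the exponent of the optimal Bayes regret in finite decision problems with i.i.d.\ observations. We determine it for all finitary sources, that is, sources whose likelihoods are given by products of matrices. These include every hidden Markov model with finitely many hidden states and every repeated measurement of a finite-dimensional quantum system. The sample space is arbitrary, and no stationarity, irreducibility or support condition is imposed. We prove that the exponent exists and equals the smallest Chernoff information of an admissible chain of blocks, a notion defined from the matrices. We also show that the regret decays exponentially whenever it tends to zero. The exponent can be strictly larger than the Chernoff information rate, even for two stationary mixing sources. For hidden Markov models, it is given by spectral radii of explicit matrices, with an error bound that depends only on the numbers of hidden states and the block length.
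\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{hernoff's} theorem \cite{chernoff} gives the exponential rate of the Bayes error in a test between two i.i.d.\ sources. Torgersen \cite{torgersen} expressed the corresponding rate for lists of hypotheses through Hellinger transforms, and Mishra, Nussbaum and Wilde \cite{mnw} showed that the rate of hypothesis exclusion is the multivariate Chernoff information. Park and Lee \cite{parklee} recently treated every decision problem with finitely many states and actions. Their regret exponent is the least multivariate Chernoff information of a set of states that has no common optimal action.

Less is known when the observations have memory. Binary tests between Markov chains are classical under positivity or ergodicity assumptions \cite{koopmans,natarajan}. For repeated quantum measurements, Benoist, Jak\v{s}i\'c, Pautrat and Pillet \cite{bjpp} obtained the Chernoff exponent of a stationary process against its reversal. They assume that any two words can be joined by a short word, with little loss of probability under both hypotheses at once. A large deviation theory under conditions of this kind is developed in \cite{cjps}. Such conditions concern the hypotheses jointly, and they can fail even when each source is mixing. Without them, Kiefer and Sistla \cite{kiefer} proved that two distinguishable hidden Markov chains on a finite alphabet can be told apart with exponentially small error, but did not identify the optimal exponent. One obstacle is that reducible chains can have nonconvex rate functions \cite{dinwoodie}.

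In this paper, we extend the theorem of Park and Lee from i.i.d.\ sources to all finitary sources, with no regularity assumption. The i.i.d.\ case is the case of $1\times1$ matrices. We prove that the regret exponent exists and give a formula for it. We also prove that the regret either has a positive limit, decays at a finite positive exponential rate, or vanishes from some point on. To our knowledge, the existence of the exponent in this generality is new even for binary testing. Replacing the Chernoff information in the i.i.d.\ formula by its rate gives a wrong answer in general.

The main difficulty is cancellation. For a hidden Markov model, one can follow the hidden states of all hypotheses through a product graph. For a quantum source, the matrix entries are complex, and the paths of such a graph may cancel. We work instead with the smallest finite union of products of subspaces that contains all tuples of matrix products. This is a version for several sources of the linear Zariski closure of Bell and Smertnig \cite{bell}. Our use of short connecting words follows the theory of matrix products \cite{feng,bochi}. The key step shows that every word splits into boundedly many pieces, at the same positions for all hypotheses, so that each long piece is governed by one simple matrix algebra per hypothesis. It combines Simon's factorization forests \cite{simon} with a lemma on low-degree polynomials.

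\paragraph*{Notations}
We write $\Delta_T$ for the probability simplex on a finite set $T$. Elements of $\cX$ are called letters, and finite sequences of letters are called words. The length of a word $w$ is $|w|$. The measure $\mu^{\otimes0}$ is the unit mass on the empty word. The operator norm is $\|\cdot\|$, the spectral radius is $\varrho$, and $\one$ is an all-ones vector. Logarithms are natural, $\log0=-\infty$, and $0^0=0$. The symbol $K$ denotes a constant in $[1,\infty)$ that may change from one estimate to the next. It may depend on the problem and on the chain under consideration, but never on words, their number or their lengths.

\section{Problem Formulation}
A decision problem $(\cH,\cA,\ell,P,\eta)$ consists of
\begin{itemize}
\item non-empty finite sets $\cH$ of states and $\cA$ of actions,
\item a loss $\ell:\cH\times\cA\to\mathbb{R}$,
\item for each $h\in\cH$, the law $P_h$ of a process $X_1,X_2,\ldots$ with values in a $\sigma$-finite measure space $(\cX,\mu)$, and
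\item a prior $\eta\in\Delta_\cH$ of full support.
\end{itemize}
We assume that every $P_h$ is finitary, a notion that goes back to Heller \cite{heller} for finite alphabets.

\begin{definition}
The source $P_h$ is \textbf{finitary} if there are a row vector $u_h$, a column vector $v_h$ and an integrable map $M_h:\cX\to\CC^{d_h\times d_h}$ such that, for every $n\ge0$, the law $P_h^{(n)}$ of $X^n$ has the $\mu^{\otimes n}$-density
\begin{align}
p_h(w)=u_hM_h(w)v_h,\qquad M_h(x_1\cdots x_n):=M_h(x_1)\cdots M_h(x_n).
\end{align}
\end{definition}

An i.i.d.\ source has $d_h=1$. A \textbf{hidden Markov model} is the case where $u_h$ is a probability vector, $v_h=\one$, the entries of $M_h(x)$ are nonnegative, and $\int M_h\,d\mu$ is stochastic. A \textbf{repeated quantum measurement} has $p_h(x^n)=\tr[\Psi_{h,x_n}\circ\cdots\circ\Psi_{h,x_1}(\rho_h)]$, where $\rho_h$ is a density matrix and the $\Psi_{h,x}$ are completely positive maps whose integral preserves the trace. It is finitary because these maps are linear. There are also finitary sources of neither kind \cite{flw}.

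We assume throughout that $\mu$ is a probability measure, that each $M_h$ is bounded, and that for every $x$ the tuple $(M_h(x))_{h\in\cH}$ lies in the support of its distribution under $\mu$. This costs no generality. Take $\omega(x)$ proportional to $\max_h\|M_h(x)\|$ with $\int\omega\,d\mu=1$, replace $\mu$ by $\omega\mu$ and $M_h$ by $M_h/\omega$, and discard a null set.

Put $\ell^\reg(h,a):=\ell(h,a)-\min_{a'}\ell(h,a')$. With $H\sim\eta$ and the observations drawn from $P_H$, the \textbf{optimal regret} is
\begin{align}
R_n:=\inf_{f:\cX^n\to\cA}\mathbb{E}[\ell^\reg(H,f(X^n))]
=\int\min_{a\in\cA}\sum_{h\in\cH}\eta(h)p_h(w)\ell^\reg(h,a)\,d\mu^{\otimes n}(w).\label{eq:regret}
\end{align}
We seek the limit of $-\frac1n\log R_n$.

\section{Preliminaries and Previous Results}
\subsection{Multivariate Chernoff Information}
For nonnegative integrable functions $(Q_h)_{h\in T}$ on a measure space, with $2\le|T|<\infty$, let
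\begin{align}
C(\{Q_h\}_{h\in T}):=-\log\min_{s\in\Delta_T}\int\prod_{h\in T}Q_h^{s(h)}.
\end{align}
We use the same notation for the measures with these densities. Since $0^0=0$, the integral is taken over the common support. As a function of $s$, it is either identically zero, or positive, continuous and log-convex. The exclusion theorem \cite[Theorem 6]{mnw} states that
\begin{align}
\lim_{N\to\infty}-\frac1N\log\int\min_{h\in T}Q_h^{\otimes N}=C(\{Q_h\}_{h\in T}),\label{eq:mnw}
\end{align}
where $Q_h^{\otimes N}(y^N)=\prod_iQ_h(y_i)$. It is stated there for probability densities. For the general case, divide all $Q_h$ by a common large constant and put the missing mass of each on a new atom of its own. These atoms affect neither side.

\subsection{Incompatible Subsets and the i.i.d.\ Exponent}
Following \cite{parklee}, call $T\subset\cH$ \textbf{$\ell$-incompatible} if every action has positive regret at some state of $T$. Let $\cT_\ell$ be the family of minimal such sets. Each has at least two elements. If $\cH$ is not $\ell$-incompatible, then $R_n=0$ for all $n$.

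\begin{theorem}[Park and Lee \cite{parklee}]\label{thm:pl}
If $\cH$ is $\ell$-incompatible and the sources are i.i.d.\ and distinct, then $R_n$ decays exponentially and
$\lim_n-\frac1n\log R_n=\min_{T\in\cT_\ell}C(\{P_h^{(1)}\}_{h\in T})$.
\end{theorem}

The first step of their proof does not use independence. When $\cH$ is $\ell$-incompatible, it gives
\begin{align}
K^{-1}\max_{T\in\cT_\ell}I_n(T)\le R_n\le K\max_{T\in\cT_\ell}I_n(T),
\qquad I_n(T):=\int\min_{h\in T}|p_h|\,d\mu^{\otimes n}.\label{eq:reduction}
\end{align}
Indeed, the integrand in \eqref{eq:regret} is within constant factors of
\begin{align}
\min_{a\in\cA}\ \max_{h:\,\ell^\reg(h,a)>0}p_h(w)=\max_{T\in\cT_\ell}\min_{h\in T}p_h(w).
\end{align}
This identity is the bottleneck theorem \cite{edmonds}: each side is at least $t$ exactly when $\{h:p_h(w)\ge t\}$ is $\ell$-incompatible.

\subsection{Matrix Algebras}
By an algebra we mean a subspace $B\subset\CC^{d\times d}$ closed under multiplication. It need not have a unit. Wedderburn's theorems \cite{pierce} give a decomposition of vector spaces
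\begin{align}
B=S^1\oplus\cdots\oplus S^t\oplus J.\label{eq:wedderburn}
\end{align}
Here the \textbf{radical} $J$ is an ideal with $J^d=0$, each $S^i$ is a subalgebra isomorphic to a full matrix algebra, and $S^iS^j=\{0\}$ for $i\ne j$. We call the $S^i$ \textbf{simple summands}. The projections of $B$ onto $S^i$ and onto $S^1\oplus\cdots\oplus S^t$ defined by \eqref{eq:wedderburn} are multiplicative.

\subsection{Factorization Forests}
\begin{theorem}[Simon \cite{simon}]\label{thm:simon}
Let $w\mapsto f_w$ be a homomorphism from the non-empty words to a finite semigroup. Then every non-empty word is the root of an ordered tree, whose height is bounded independently of the word, with the following properties. The leaves are letters. Every other node is the concatenation of its two or more children. If a node has three or more children, then they all have the same image $e$, and $e^2=e$.
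\end{theorem}

The alphabet may be infinite, since only the images of the letters matter.

\section{Main Result}
Fix $T\subset\cH$ with $|T|\ge2$, and write $M(w):=(M_h(w))_{h\in T}$. Tuples of matrices are multiplied coordinatewise.

\begin{definition}
A \textbf{box} is a product $L=\prod_{h\in T}L_h$ of subspaces $L_h\subset\CC^{d_h\times d_h}$. The \textbf{hull} $\cM_T$ is the smallest finite union of boxes that contains $M(w)$ for every word $w$, including the empty word.
\end{definition}

The hull exists because finite unions of boxes are closed under finite intersections and, being algebraic sets, satisfy the descending chain condition.

\begin{definition}
A \textbf{block} $\beta$ consists of a box $B=\prod_hB_h\subset\cM_T$ in which every $B_h$ is an algebra, together with a simple summand $S_h$ of each $B_h$ and its projection $\pi_h:B_h\to S_h$. Let $q_{\beta,h}(w):=\|\pi_h(M_h(w))\|$ if $M(w)\in B$, and $q_{\beta,h}(w):=0$ otherwise. For $s\in\Delta_T$, put
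\begin{align}
Z_{\beta,m}(s):=\int\prod_{h\in T}q_{\beta,h}^{s(h)}\,d\mu^{\otimes m},\qquad
C_\beta(s):=\liminf_{m\to\infty}-\frac1m\log Z_{\beta,m}(s).
\end{align}
\end{definition}

\begin{definition}
A \textbf{chain} is a finite non-empty sequence $\gamma=(\beta_1,\ldots,\beta_r)$ of blocks. Let $S_{j,h}$ be the summands of $\beta_j$. The chain is \textbf{admissible} if there are words $z_0,\ldots,z_r$ such that
\begin{align}
u_hM_h(z_0)S_{1,h}M_h(z_1)\cdots S_{r,h}M_h(z_r)v_h\ne\{0\}\quad\text{for all }h\in T.\label{eq:admissible}
\end{align}
Let $\Gamma_T$ be the set of admissible chains. We define the \textbf{Chernoff information of a chain} and its infimum by
\begin{align}
C(\gamma):=\sup_{s\in\Delta_T}\min_{1\le j\le r}C_{\beta_j}(s),\qquad C_T:=\inf_{\gamma\in\Gamma_T}C(\gamma).
\end{align}
\end{definition}

Informally, a block is a regime in which all sources in $T$ can remain together. A chain is admissible if they can pass through its regimes in order while emitting the same letters.

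\begin{remark}
The set $\Gamma_T$ is non-empty. The scalar matrices in each coordinate form a block, which is admissible by itself because $u_hv_h=1$.
\end{remark}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $(\cH,\cA,\ell,P,\eta)$ be a decision problem with finitary sources in which $\cH$ is $\ell$-incompatible. Then the infimum defining each $C_T$ is attained, and
\begin{align}
\lim_{n\to\infty}-\frac1n\log R_n=C^*:=\min_{T\in\cT_\ell}\ \min_{\gamma\in\Gamma_T}C(\gamma)\in[0,\infty].
\end{align}
Moreover, the following hold.
\begin{enumerate}
\item $C^*>0$ if and only if $R_n\to0$.
\item If $C^*<\infty$, then $R_n\le n^Ke^{-nC^*}$ for all $n\ge2$.
\item If $C^*=\infty$, then $R_n=0$ for all large $n$.
\end{enumerate}
\end{theorem}

As in the i.i.d.\ case, the prior plays no role and the loss enters only through $\cT_\ell$. The exponent is $\min_{|T|=2}C_T$ for hypothesis testing, $C_\cH$ for hypothesis exclusion, and $\min_{|T|=m+1}C_T$ for testing with lists of size $m<|\cH|$.

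\subsection{Recovery of Previous Results}
Suppose that $\cM_T$ is the whole space $\prod_h\CC^{d_h\times d_h}$. Then $B_h=S_h=\CC^{d_h\times d_h}$ defines a block $\beta$ that is admissible by itself, so $C_T\le\sup_sC_\beta(s)$. On the other hand, for every $s$,
\begin{align}
I_n(T)\le\exp\big(-C(\{P_h^{(n)}\}_{h\in T})\big)\le KZ_{\beta,n}(s).
\end{align}
The left side has exponent $C_T$, by Theorem~\ref{thm:main} for exclusion on $T$. Hence in this case $C_T$ is the Chernoff information rate:
\begin{align}
C_T=\lim_{n\to\infty}\frac1nC(\{P_h^{(n)}\}_{h\in T}).\label{eq:rate}
\end{align}
For i.i.d.\ sources, the only box that contains $(1,\ldots,1)$ is the whole space $\CC^T$. The rate equals $C(\{P_h^{(1)}\}_{h\in T})$, and we obtain Theorem~\ref{thm:pl}.

\subsection{Application: Hidden Markov Models}
For hidden Markov models, $C_T$ can be read off a graph. There are $d_T:=\prod_{h\in T}d_h$ joint hidden states $i=(i_h)_{h\in T}$. Define the $d_T\times d_T$ matrices
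\begin{align}
W_m(s)_{ij}:=\int\prod_{h\in T}\big(M_h(w)_{i_hj_h}\big)^{s(h)}\,d\mu^{\otimes m}(w).
\end{align}
Draw an edge $i\to j$ if $W_1(s)_{ij}>0$, a condition that does not depend on $s$. Call $i$ initial if $(u_h)_{i_h}>0$ for all $h\in T$. A \textbf{route} is the union of the strongly connected components met by a walk from an initial vertex. Let $W_{m,\cR}(s)$ be the principal submatrix on a route $\cR$, and put
\begin{align}
C_T^{(m)}:=-\frac1m\log\max_{\cR}\min_{s\in\Delta_T}\varrho\big(W_{m,\cR}(s)\big).
\end{align}

\begin{theorem}\label{thm:hmm}
For arbitrary hidden Markov models and every $m\ge1$,
\begin{align}
C_T^{(m)}\le C_T\le C_T^{(m)}+\frac{\log d_T}{m}.
\end{align}
If every row of every $M_h(x)$ has at most one nonzero entry, then $C_T=C_T^{(1)}$.
\end{theorem}

The last assertion is a single-letter formula that covers all finite-alphabet Markov chains of any order, reducible or not. For two first-order chains with positive transition probabilities, it reduces to the classical spectral radius formula \cite{koopmans}.

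\subsection{Example: Failure of the Chernoff Information Rate}
Let $Q=(\frac12,\frac12)$ and $Q'=(\frac1{10},\frac9{10})$, and put $\zeta(t):=\sum_yQ(y)^tQ'(y)^{1-t}$. Since $\zeta'(\frac12)\ne0$,
\begin{align}
c_0:=-\log\zeta(\tfrac12)<c_1:=-\log\min_{0\le t\le1}\zeta(t).
\end{align}
Under $h\in T=\{1,2\}$, the source has a mode $i\in\{1,2\}$, which is initially uniform. At each step, with probability $\frac12$, it emits a symbol $*_h$ and redraws its mode uniformly. Otherwise it keeps its mode and emits $(i,Y)$, where $Y\sim Q$ if $i=h$ and $Y\sim Q'$ if $i\ne h$. Both sources are stationary and mixing.

A word that is possible under both sources has no star and a constant mode. Therefore
\begin{align}
I_n(T)=2^{-n}\sum_{y^n}\min\{Q^{\otimes n}(y^n),Q'^{\otimes n}(y^n)\},\qquad
\int p_1^tp_2^{1-t}\,d\mu^{\otimes n}=\frac{\zeta(t)^n+\zeta(1-t)^n}{2^{n+1}}.
\end{align}
The second expression is convex and symmetric about $t=\frac12$. Thus the Chernoff information rate is $\log2+c_0$, whereas $C_T=\log2+c_1$. In particular, \eqref{eq:rate} fails.

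Now, in mode $1$, divert a fraction $\epsilon\in(0,1)$ of the probability of $*_h$ to a new symbol that is common to both sources and sets the mode to $2$. One route then contains both $(1,1)$ and $(2,2)$. Its matrix $W_{m,\cR}$ is triangular, with diagonal entries $(\zeta(t)/2)^m$ and $(\zeta(1-t)/2)^m$. Theorem~\ref{thm:hmm} gives $C_T=\log2+c_0$ for every such $\epsilon$, although each regime alone still has exponent $\log2+c_1$. Hence it is also not enough to consider one regime at a time.

\section{Proof}\label{sec:proof}
By \eqref{eq:reduction}, it suffices to study one set $T$ with $|T|\ge2$. We write $\cM=\cM_T$ and $I_n=I_n(T)$, and set
\begin{align}
\theta:=\liminf_{n\to\infty}I_n^{1/n}\in[0,1].
\end{align}
Write $\cM=L^1\cup\cdots\cup L^b$ with no box contained in another, and call these boxes the components of $\cM$. A complex vector space is not a finite union of proper subspaces. Hence every subspace contained in $\cM$ lies in a component.

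We first show that elements of the hull can be imitated by short words. This yields a lower bound on $I_n$ for every admissible chain. We then show that finitely many chains account for all words.

\subsection{Inserting Elements of the Hull}
Let $G:[0,\infty)^T\to[0,\infty)$ be either the minimum or the geometric mean, and put $G_n:=\int G((|p_h|)_{h})\,d\mu^{\otimes n}$. We have $\int p_h(wx)\,d\mu(x)=p_h(w)$ for almost every $w$. It follows, by H\"older's inequality in the second case, that $G_n$ is nonincreasing. In particular, $I_n$ is nonincreasing.

\begin{lemma}\label{lem:insert}
The hull is closed under multiplication. Moreover, let $Y_0,\ldots,Y_k\in\cM$ satisfy $\|Y_{i,h}\|\le1$ for all $i$ and $h$. Then
\begin{align}
\int G\Big(\big(|u_hY_{0,h}M_h(w_1)Y_{1,h}\cdots M_h(w_k)Y_{k,h}v_h|\big)_{h}\Big)\,d\mu^{\otimes n}\le K^{k+1}G_n,\label{eq:insert}
\end{align}
where the integral is over words $w_1,\ldots,w_k$ of any prescribed lengths with sum $n$.
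\end{lemma}

\begin{IEEEproof}
For fixed $Y$, the sets $\{Y':YY'\in\cM\}$ and $\{Y':Y'Y\in\cM\}$ are finite unions of boxes. If $Y=M(w)$, the first contains every $M(w')$, and hence contains $\cM$. So for any $Y\in\cM$, the second contains every $M(w)$, and hence contains $\cM$. This proves the first assertion.

Fix a component $L$, a subset $T'\subset T$, and linear functionals $\psi_h$ of norm one on $L_h$ for $h\in T'$. There is a word $z$ such that $M(z)$ lies in $L$, lies in no other component, and satisfies $\psi_h(M_h(z))\ne0$ for all $h\in T'$. Otherwise we could replace $L$ by the boxes $\{Y\in L:\psi_h(Y_h)=0\}$, $h\in T'$, and obtain a strictly smaller hull.

By our support assumption, every neighborhood of $M(z)$ contains $M(z')$ for a set of $z'\in\cX^{|z|}$ of positive measure. A small neighborhood misses the other components, so these $M(z')$ lie in $L$. After shrinking it, $|\psi'_h(M_h(z'))|$ is bounded below for all such $z'$, all $h\in T'$, and all $(\psi'_h)$ near $(\psi_h)$. The tuples $(\psi_h)$ form a compact set, and there are finitely many pairs $(L,T')$. We therefore obtain $c>0$ and $l_0$ with the following property. For every component $L$ and all linear functionals $\varphi_h$ on $\CC^{d_h\times d_h}$, there is $l\le l_0$ such that
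\begin{align}
\mu^{\otimes l}\big\{z:\ |\varphi_h(M_h(z))|\ge c\,\|\varphi_h|_{L_h}\|\ \text{ for all }h\in T\big\}\ge c.
\end{align}
Here $T'$ is taken to be the set of $h$ with $\varphi_h|_{L_h}\ne0$. Since $G$ is monotone and homogeneous, every $Y\in\cM$ with $\max_h\|Y_h\|\le1$ satisfies
\begin{align}
G\big((|\varphi_h(Y_h)|)_h\big)\le c^{-2}\sum_{l=0}^{l_0}\int G\big((|\varphi_h(M_h(z))|)_h\big)\,d\mu^{\otimes l}(z).\label{eq:replace}
\end{align}

The $h$-th product in \eqref{eq:insert} is linear in each $Y_{i,h}$. Apply \eqref{eq:replace} under the integral to $Y_0,\ldots,Y_k$ in turn. This bounds the left side of \eqref{eq:insert} by $c^{-2(k+1)}$ times a sum of $(l_0+1)^{k+1}$ terms $G_{n'}$ with $n'\ge n$. Each of these is at most $G_n$.
\end{IEEEproof}

\subsection{Lower Bound from an Admissible Chain}
\begin{lemma}\label{lem:concat}
Let $(\beta_1,\ldots,\beta_r)$ be admissible, and put $q_{j,h}:=q_{\beta_j,h}$. For all $k\ge1$, all $j_1,\ldots,j_k\in\{1,\ldots,r\}$, and all prescribed positive lengths of $w_1,\ldots,w_k$ with sum $n$,
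\begin{align}
\int\min_{h\in T}\prod_{i=1}^kq_{j_i,h}(w_i)\,d\mu^{\otimes n}\le K^kI_n.\label{eq:concat}
\end{align}
\end{lemma}

\begin{IEEEproof}
The left side does not depend on the order of the factors, so assume $j_1\le\cdots\le j_k$. We need only consider words such that each $M(w_i)$ lies in the box of $\beta_{j_i}$.

Fix $h$ and drop it from the notation. Let $B_j$ and $S_j$ be the algebra and the summand of $\beta_j$, and let $J_j$ be the radical of $B_j$. Choose matrix units $E^j_{\alpha\alpha'}$ of $S_j$, and put $E^j:=E^j_{11}$. Then
\begin{align}
N_j^0:=E^jB_jE^j=\CC E^j\oplus N_j,
\end{align}
where $N_j:=E^jJ_jE^j$ is a nilpotent ideal of $N_j^0$. Since $E^j_{\alpha\alpha'}=E^j_{\alpha1}E^jE^j_{1\alpha'}$, condition \eqref{eq:admissible} provides $U_j,V_j\in S_j$ such that the multilinear form
\begin{align}
\Phi(y_1,\ldots,y_r):=uM(z_0)U_1y_1V_1M(z_1)\cdots U_ry_rV_rM(z_r)v
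\end{align}
is nonzero on $\prod_jN_j^0$. Choose integers $t_j\ge0$ with the largest possible sum such that $\Phi$ is nonzero on $\prod_jN_j^{t_j}$. Fix $y_j\in N_j^{t_j}$ with $\Phi(y_1,\ldots,y_r)\ne0$. If $g_j\in\lambda_jE^j+N_j$, then $y_jg_j\in\lambda_jy_j+N_j^{t_j+1}$. By maximality,
\begin{align}
\Phi(y_1g_1,\ldots,y_rg_r)=\Phi(y_1,\ldots,y_r)\prod_{j=1}^r\lambda_j.\label{eq:nocancel}
\end{align}

For each $i$, put $j=j_i$ and expand the projection of $M(w_i)$ onto $S_j$ in matrix units. Let $\lambda$ be a coefficient of largest modulus, with index $(\alpha,\alpha')$. Then $q_j(w_i)\le K|\lambda|$ and
\begin{align}
E^j_{1\alpha}M(w_i)E^j_{\alpha'1}\in\lambda E^j+N_j.
\end{align}
Let $g_j$ be the ordered product of these matrices over all $i$ with $j_i=j$, and let $g_j=E^j$ if there is no such $i$. Restoring $h$, we obtain from \eqref{eq:nocancel}
\begin{align}
\prod_{i=1}^kq_{j_i,h}(w_i)\le K^k\,|u_hY_{0,h}M_h(w_1)Y_{1,h}\cdots M_h(w_k)Y_{k,h}v_h|,\label{eq:pointwise}
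\end{align}
where the $Y_{i,h}$ collect the factors other than the $M_h(w_i)$.

Each $Y_{i,h}$ is a product of boundedly many factors from a fixed finite list. Each factor is either $M_h(z_j)$ or an element of the $h$-th algebra of some $\beta_j$, and this pattern is the same for all $h$. Because a box is a Cartesian product, the choices made separately for each $h$ combine into elements of the boxes of the $\beta_j$. By Lemma~\ref{lem:insert}, the tuples $Y_i$ thus belong to a fixed finite set $F\subset\cM$. Take the minimum over $h$ in \eqref{eq:pointwise}, bound the right side by the sum over all $(Y_0,\ldots,Y_k)\in F^{k+1}$, and integrate. After rescaling the $Y_i$, inequality \eqref{eq:insert} gives \eqref{eq:concat}.
\end{IEEEproof}

The next lemma finds one weight vector that works for all blocks of a chain and all lengths.

\begin{lemma}\label{lem:minimax}
Let $q_{j,h}$, for $1\le j\le r$ and $h\in T$, be any nonnegative measurable functions on words that are bounded on each $\cX^m$ and satisfy \eqref{eq:concat}. Then there is $s\in\Delta_T$ such that
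\begin{align}
Z_{j,m}(s):=\int\prod_{h\in T}q_{j,h}^{s(h)}\,d\mu^{\otimes m}\le K\theta^m\quad\text{for all }j\text{ and all }m\ge1.
\end{align}
\end{lemma}

\begin{IEEEproof}
In this proof $K$ is the constant in \eqref{eq:concat}. Discard the pairs $(j,m)$ with $Z_{j,m}\equiv0$, and assume that some pair remains. For the remaining pairs, $g_{j,m}:=\frac1m\log(Z_{j,m}/K)$ is continuous and convex on $\Delta_T$.

Take a list $(j_1,m_1),\ldots,(j_k,m_k)$ of remaining pairs, with repetitions allowed, and let $\bar m:=\sum_im_i$. On $\cX^{\bar m}$, define $Q_h(w_1\cdots w_k):=\prod_iq_{j_i,h}(w_i)$, where $|w_i|=m_i$. Applying \eqref{eq:concat} to $N$ copies of the list gives
\begin{align}
\int\min_{h\in T}Q_h^{\otimes N}\,d\mu^{\otimes\bar mN}\le K^{kN}I_{\bar mN}.
\end{align}
Since $I_n$ is nonincreasing, $\liminf_NI_{\bar mN}^{1/N}=\theta^{\bar m}$. Hence \eqref{eq:mnw} yields $\min_s\prod_iZ_{j_i,m_i}(s)\le K^k\theta^{\bar m}$. In particular $\theta>0$, and
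\begin{align}
\min_{s\in\Delta_T}\sum_{i=1}^k\frac{m_i}{\bar m}\,g_{j_i,m_i}(s)\le\log\theta.
\end{align}
Every finite convex combination of the $g_{j,m}$ with rational weights has this form. By continuity, the bound holds for real weights as well. The minimax theorem \cite{sion} shows that any finitely many of the compact sets $\{s:g_{j,m}(s)\le\log\theta\}$ intersect. Hence all of them have a common point.
\end{IEEEproof}

\subsection{Decomposition of an Arbitrary Word}
For the upper bound, we remove the radical part from all but boundedly many factors of a product. The exceptional factors must be the same for all hypotheses, which the next lemma ensures. Its degree argument is the standard one for covering a cube except for one vertex \cite{alon}.

\begin{lemma}\label{lem:poly}
Fix integers $D_h\ge0$ for $h\in T$, and let $D:=\sum_hD_h$. Let $m\ge2$, and let $F_h:\{0,1\}^m\to\CC$ be a polynomial of degree at most $D_h$ for each $h$. Then some $\xi\in\{0,1\}^m$ with at most $D$ ones satisfies
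\begin{align}
|F_h(\one)|\le m^K|F_h(\xi)|\quad\text{for all }h\in T,
\end{align}
where $K$ depends only on $D$.
\end{lemma}

\begin{IEEEproof}
We first work on the cube $\{0,1\}^{D+1}$. There are finitely many pairs $(t,\Omega)$ with $0\le t\le D$ and $\Omega\subset\{0,1\}^{D+1}$. So there is $c\in(0,1)$ with the following property. If, on polynomials of degree at most $t$, evaluation at $\one$ is a linear combination of evaluations at points of $\Omega$, then $\max_\Omega|F|\ge c|F(\one)|$ for every such polynomial $F$.

Given polynomials $F_h$ of degree at most $D_h$ on this cube, let $\Omega_h:=\{\xi:|F_h(\xi)|<c|F_h(\one)|\}$. By the choice of $c$, no such linear combination exists for $(D_h,\Omega_h)$. Hence some polynomial $\tilde F_h$ of degree at most $D_h$ vanishes on $\Omega_h$ and equals $1$ at $\one$. The product $\prod_h\tilde F_h$ has degree at most $D$, so its alternating sum over the cube is zero. It is therefore nonzero at some $\xi\ne\one$. This point lies in no $\Omega_h$, so $|F_h(\xi)|\ge c|F_h(\one)|$ for all $h$.

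For general $m$, we shrink the set $O$ of variables equal to one, starting from $O=\{1,\ldots,m\}$. While $|O|>D$, split $O$ into $D+1$ parts, each of size at least $|O|/(2D+2)$. Identify the variables within each part, and keep those outside $O$ equal to zero. By the case just treated, we can delete one or more parts so that each $|F_h|$ keeps at least a fraction $c$ of its value. The process stops after at most $1+(2D+2)\log m$ rounds.
\end{IEEEproof}

\begin{lemma}\label{lem:decomp}
There are an integer $r_0\ge1$ and a finite non-empty set $\Gamma_0\subset\Gamma_T$ with the following property. Every word $w$ of length $n>r_0$ with $\min_h|p_h(w)|>0$ has a factorization $w=z_0w_1z_1\cdots w_rz_r$, with $r\le r_0$, $\sum_j|z_j|\le r_0$ and all $w_j$ non-empty, such that for some $(\beta_1,\ldots,\beta_r)\in\Gamma_0$,
\begin{align}
|p_h(w)|\le n^K\prod_{j=1}^rq_{\beta_j,h}(w_j)\quad\text{for all }h\in T.\label{eq:decomp}
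\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: finitely many blocks.} Number the components so that $L^1$ contains the tuple of identity matrices. For a letter $x$, the subspace $L^iM(x)$ is contained in $\cM$, and hence in a component. Let $f_x(i)$ be the least index of such a component. For $w=x_1\cdots x_n$, put $f_w:=f_{x_n}\circ\cdots\circ f_{x_1}$. This is a homomorphism into the finite semigroup of self-maps of $\{1,\ldots,b\}$, multiplied in the order of application. By induction, $M(w)\in L^{f_w(1)}$.

For each idempotent $e$ in the image, let $B^e_h$ be the span of the $M_h(w)$ over non-empty words with $f_w=e$. It is an algebra because $e^2=e$. Moreover, $\prod_hB^e_h\subset L^{e(1)}\subset\cM$. Fix a decomposition \eqref{eq:wedderburn} of each $B^e_h$, and let $\sigma^e_h$ be the projection onto the sum of its simple summands. Choosing $e$ and one summand for each $h$ gives a finite list of blocks.

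\emph{Step 2: descending the tree.} Take a tree for $w$ from Theorem~\ref{thm:simon}. We maintain a factorization of $w$ into open and frozen factors. An open factor $y$ is a node of the tree, and it carries the matrices $M_h(y)$. A frozen factor $y$ is a non-empty word such that $e=f_y$ is idempotent, and it carries the matrices $\sigma_h^e(M_h(y))$. Let $\tilde p_h$ be the ordered product of the carried matrices, multiplied by $u_h$ on the left and $v_h$ on the right. At the start, $w$ is the only factor and is open, so $\tilde p_h=p_h(w)$.

Suppose that an open factor $y$ is not a leaf. If it has two children, replace it by these children, both open. This does not change $\tilde p_h$.

Otherwise its children $y_1,\ldots,y_m$, where $3\le m\le n$, have a common idempotent image $e$. In $\tilde p_h$, replace $M_h(y)$ by the ordered product
\begin{align}
\prod_{i=1}^m\Big(\sigma^e_h(M_h(y_i))+\xi_i\big[M_h(y_i)-\sigma^e_h(M_h(y_i))\big]\Big),\qquad\xi\in\{0,1\}^m.
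\end{align}
The terms in square brackets lie in the radical of $B^e_h$, an ideal whose $d_h$-th power is zero. We thus obtain a polynomial $F_h(\xi)$ of degree at most $d_h-1$ with $F_h(\one)=\tilde p_h$. Take $\xi$ from Lemma~\ref{lem:poly}, with $D=\sum_h(d_h-1)$. Declare the children with $\xi_i=1$ open, and merge each maximal run of the other children into a frozen factor. Each run has image $e$, and $\sigma_h^e$ is multiplicative, so the new value of $\tilde p_h$ is $F_h(\xi)$. This step creates at most $D$ open and $D+1$ frozen factors, and it reduces each $|\tilde p_h|$ by a factor of at most $n^K$.

Repeat until all open factors are letters. New open factors lie one level deeper in a tree of bounded height. So the number of steps and the final number of factors are at most a constant $r_0$. At the end, $|p_h(w)|\le n^K|\tilde p_h|$ for all $h$, with a larger $K$.

\emph{Step 3: choosing the summands.} Let $w_1,\ldots,w_r$ be the frozen factors, and let $z_0,\ldots,z_r$ be the possibly empty words around them. Then $r\le r_0$ and $\sum_j|z_j|\le r_0$. Also $r\ge1$, because $n>r_0$. In $\tilde p_h$, expand each $\sigma^e_h$ as the sum of the projections onto the simple summands. This gives boundedly many terms of the form
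\begin{align}
u_hM_h(z_0)\,\pi_{1,h}(M_h(w_1))\,M_h(z_1)\cdots\pi_{r,h}(M_h(w_r))\,M_h(z_r)v_h.
\end{align}
For each $h$, select a term of largest modulus. It is nonzero because $p_h(w)\ne0$. The selected summands define blocks $\beta_1,\ldots,\beta_r$ from the list of Step~1, and they satisfy \eqref{eq:admissible}. Bounding each selected term by the product of the norms gives \eqref{eq:decomp}, since the $M_h(z_j)$ are bounded and $n\ge2$. Take for $\Gamma_0$ any finite non-empty subset of $\Gamma_T$ that contains all admissible chains of length at most $r_0$ from the list.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose any $s_\gamma\in\Delta_T$ for each $\gamma\in\Gamma_0$. A minimum is at most a weighted geometric mean, and the factors in Lemma~\ref{lem:decomp} can be placed in at most $(n+1)^{2r_0}$ ways for each chain. Integrating \eqref{eq:decomp} therefore gives, for $n>r_0$,
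\begin{align}
I_n\le n^K\max_{\gamma=(\beta_1,\ldots,\beta_r)\in\Gamma_0}\ \max_{\substack{m_1,\ldots,m_r\ge1\\ n-r_0\le\sum_jm_j\le n}}\ \prod_{j=1}^rZ_{\beta_j,m_j}(s_\gamma).\label{eq:upper}
\end{align}
First take the $s_\gamma$ provided by Lemmas~\ref{lem:concat} and~\ref{lem:minimax}. Then
\begin{align}
I_n\le n^K\theta^{\,n-r_0}\quad\text{for }n>r_0.\label{eq:finite}
\end{align}
Thus $\limsup_nI_n^{1/n}\le\theta$, and so $I_n^{1/n}\to\theta$.

The same two lemmas show that $C(\gamma)\ge-\log\theta$ for every $\gamma\in\Gamma_T$. Conversely, let $\tau$ be a real number smaller than $\min_{\gamma\in\Gamma_0}C(\gamma)$. For each $\gamma\in\Gamma_0$, choose $s_\gamma$ such that $C_\beta(s_\gamma)>\tau$ for all blocks $\beta$ of $\gamma$. Then $Z_{\beta,m}(s_\gamma)=O(e^{-\tau m})$, and \eqref{eq:upper} gives $-\log\theta\ge\tau$. Consequently,
\begin{align}
\lim_{n\to\infty}-\frac1n\log I_n=-\log\theta=\min_{\gamma\in\Gamma_0}C(\gamma)=C_T.
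\end{align}
With \eqref{eq:reduction}, this proves the formula for the exponent. Assertions 2) and 3) follow from \eqref{eq:finite}.

For assertion 1), it remains to show that $I_n\to0$ implies $\theta<1$. Let $G$ be the geometric mean. It is at most $(\min_h|p_h|)^{1/|T|}(\sum_h|p_h|)^{1-1/|T|}$ at the point $(|p_h|)_h$, so H\"older's inequality gives
\begin{align}
I_n\le G_n\le|T|\,I_n^{1/|T|}.\label{eq:compare}
\end{align}
For each $h$, define a seminorm on $\CC^{d_h\times d_h}$ by
\begin{align}
[Y]_h:=\sum_{l=0}^{l_1}\int|u_hYM_h(w)v_h|\,d\mu^{\otimes l}(w).
\end{align}
Its kernel decreases with $l_1$ and eventually stabilizes. Fix $l_1$ so large that $[Y]_h=0$ implies $u_hYM_h(w)v_h=0$ for almost every $w$ of each length.

For almost every $y\in\cX^n$, we have $[M_h(y)]_h=(l_1+1)p_h(y)$ for all $h$. Let $L$ be a component containing $M(y)$. All norms on the quotient of $L_h$ by the kernel of $[\cdot]_h$ are equivalent. So there is $Y\in L$ with $[Y_h-M_h(y)]_h=0$ and $\|Y_h\|\le Kp_h(y)$ for all $h$. Then $p_h(yw)=u_hY_hM_h(w)v_h$ for almost every $w$. Apply \eqref{eq:insert} with $k=1$, inserting $(Y_h/\|Y_h\|)_h\in L$ on the left and identity matrices on the right. This gives
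\begin{align}
\int G\big((|p_h(yw)|)_h\big)\,d\mu^{\otimes m}(w)\le K\,G\big((|p_h(y)|)_h\big)\,G_m.
\end{align}
The bound also holds if some $Y_h$ is zero, since the left side then vanishes. Integrating over $y$ gives $G_{n+m}\le KG_nG_m$ for all $n$ and $m$.

If $I_n\to0$, then \eqref{eq:compare} provides an $m$ with $KG_m<1$ for this constant $K$. Hence $I_{km}\le G_{km}\le(KG_m)^k$ for all $k$, and $\theta<1$.
\end{IEEEproof}

\subsection{Proof for Hidden Markov Models}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:hmm}]
We have $\theta=e^{-C_T}$. Let $w=w_1\cdots w_k$ with $|w_t|=m$ and $\min_hp_h(w)>0$. Independently for each $h$, draw a hidden path from its posterior law given $w$. For almost every $w$, these paths form a walk from an initial vertex. There are at most $2^{d_T}$ routes, so some route $\cR$ contains the walk with probability at least $2^{-d_T}$. Looking only at the times $0,m,\ldots,km$, we get
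\begin{align}
\sum_{i^0,\ldots,i^k\in\cR}\ \prod_{h\in T}\frac{(u_h)_{i^0_h}\prod_{t=1}^kM_h(w_t)_{i_h^{t-1}i_h^t}}{p_h(w)}\ge2^{-d_T}.
\end{align}
Each fraction lies in $[0,1]$. The inequality therefore remains true when the $h$-th fraction is raised to the power $s_\cR(h)$, for any $s_\cR\in\Delta_T$. Clearing the denominators and integrating, we obtain
\begin{align}
I_{km}\le2^{d_T}\sum_{\cR}\one^\top W_{m,\cR}(s_\cR)^k\,\one.
\end{align}
Optimizing each $s_\cR$ and letting $k\to\infty$ gives $C_T\ge C_T^{(m)}$.

Conversely, a route $\cR$ is the vertex set of a walk $i^1,\ldots,i^r$ from an initial vertex, since a walk can tour each component that it meets. Put $q_{j,h}(w):=M_h(w)_{i_h^ji_h^j}$. There is $\delta>0$ such that, for each $j<r$, the letters $x$ with $M_h(x)_{i_h^ji_h^{j+1}}\ge\delta$ for all $h$ have positive measure. Group the words in \eqref{eq:concat} by their index $j$, and insert such a letter between groups $j$ and $j+1$. As all entries are nonnegative, the left side of \eqref{eq:concat} is at most $KI_{n+r-1}\le KI_n$. Lemma~\ref{lem:minimax} now provides $s\in\Delta_T$ with
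\begin{align}
W_l(s)_{ii}\le K\theta^l\quad\text{for all }i\in\cR\text{ and }l\ge1.\label{eq:diag}
\end{align}
The trace of $W_{m,\cR}(s)^k$ is a sum of at most $d_T^k$ products along closed sequences of vertices. By nonnegativity, a product that starts and ends at $i$ is at most $W_{km}(s)_{ii}$. The trace is therefore at most $Kd_T^k\theta^{km}$. Since $\varrho(W)=\limsup_k|\tr\,W^k|^{1/k}$ for every matrix $W$, we get $\varrho(W_{m,\cR}(s))\le d_T\theta^m$. This proves $C_T\le C_T^{(m)}+\frac1m\log d_T$.

Finally, suppose that every row of every $M_h(x)$ has at most one nonzero entry. Then at most one hidden path contributes to each entry of $M_h(w)$, so $W_k(s)=W_1(s)^k$. By \eqref{eq:diag}, the trace of $W_{1,\cR}(s)^k$ is at most $Kd_T\theta^k$. Hence $\varrho(W_{1,\cR}(s))\le\theta$, and $C_T\le C_T^{(1)}$.
\end{IEEEproof}

\section{Conclusion}
We proved that the regret exponent of a finite Bayesian decision problem exists for all finitary sources, and identified it as the least Chernoff information of an admissible chain over a minimal incompatible subset. The theorem of Park and Lee is the one-dimensional case. With memory, the exponent also depends on which regimes the sources can traverse together, and it need not equal the Chernoff information rate.

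Two questions remain open here. First, the general formula is multi-letter, and we gave an explicit approximation error only for hidden Markov models. A comparable bound for quantum sources would be useful. Second, our quantum sources come with a fixed measurement. Optimizing over collective measurements on copies of a quantum state, as proposed in \cite{parklee}, is a different problem that our result does not address.

\end{document}
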